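# Three Adversarial Features Capture the Quadratic Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary can choose a ground metric for optimal transport by mapping the data through a 1-Lipschitz map into $\mathbb R^k$. By Kantorovich–Rubinstein duality, one such feature recovers $W_1$. We determine how many are needed for $W_p$, $1<p<\infty$. On every Polish metric space, $\lfloor p\rfloor+1$ features recover $W_p$ up to a constant depending only on $p$, and no smaller number does. We also find the sharp order of the loss below this threshold. For $W_2$ between $n$-point clouds, one feature loses a factor $n^{1/4}$ in the worst case, two lose $\log n$, and three lose a constant. Finally, $O(\varepsilon^{-1}\log(1/\varepsilon))$ features compared in the maximum norm recover a fraction $1-\varepsilon$ of $W_p$, whereas no dimension-free number of Euclidean features does so for $W_2$.

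## 1. Introduction

Optimal transport (OT) turns a cost between points into a discrepancy between distributions. In machine learning this cost is often chosen by an adversary, who tries to make the two distributions look as different as possible. This is done in generative modeling (Genevay et al., 2018; Salimans et al., 2018; Deshpande et al., 2019) and in high-dimensional statistics (Paty & Cuturi, 2019; Niles-Weed & Rigollet, 2022).

**Adversarial ground costs.** Paty & Cuturi (2020) proved that convex regularizations of OT are penalized maximizations over the ground cost, and proposed to use the maximizer as a dissimilarity between points. They also found an obstacle. For monotone penalties, the adversary may restrict itself to costs $\phi(x)+\psi(y)$, for which all plans are equally good. Among their suggestions for further work are neural costs under a Lipschitz constraint. This raises a structural question: *if the adversary must play a metric, how complicated does that metric have to be?*

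**Linear features.** The best understood adversarial metrics come from linear maps, and they can miss most of the transport cost. In $\mathbb R^D$, the subspace robust distance of order $k$ may be only $\sqrt{k/D}\,W_2$ (Paty & Cuturi, 2019). The max-sliced distance is not equivalent to $W_p$ even on the unit disc. Only Hölder comparisons hold, and their sharp exponents were recently found by Niles-Weed & Shkrob (2026) and Zighem (2026).

**Lipschitz features.** Nonlinear projections were proposed by Kolouri et al. (2019). The two works closest to ours maximize over 1-Lipschitz maps. Fulop & Danos (2021) use networks with low-dimensional outputs and test the resulting estimates of OT numerically. Dos Santos et al. (2026) study real-valued features on metric spaces, under the name *observable Wasserstein distance*, and prove that they determine the measure. Both quantities are lower bounds on $W_p$. To our knowledge, no reverse inequality with a constant independent of the space was known for $1<p<\infty$, whatever the number of features.

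**Contributions.** We prove a Kantorovich–Rubinstein theorem for $W_p$, up to constants, with the optimal number of features.

1. We show that $\lfloor p\rfloor+1$ Lipschitz features recover $W_p$ up to a constant, with no assumption on the dimension of the space or on the size of the supports (§3).
2. We show that this number is optimal, and find the order of the loss on $n$-point clouds for every smaller number (§4).
3. We obtain accuracy $1-\varepsilon$ with a number of features depending only on $p$ and $\varepsilon$, using the maximum norm. We prove that the Euclidean norm does not allow this (§5).
4. We deduce a description of adversarial metrics, a version for several measures, and a criterion for Talagrand's inequality (§6).

## 2. Background on Optimal Transport and Notations

Throughout, $(X,d)$ is a complete separable metric space and $1<p<\infty$. We write $\mathcal P_p(X)$ for the probability measures with finite $p$-th moment, $|\cdot|$ for the Euclidean norm, and
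$$k_p=\lfloor p\rfloor+1 .$$
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to constants that depend only on $p$.

**Kantorovich duality.** Let $\mathcal T_c(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$, and let $W_p^p=\mathcal T_{d^p}$. Finitely supported measures are dense in $(\mathcal P_p(X),W_p)$ (Villani, 2009, Theorem 6.18).

Suppose $\mu,\nu$ have finite supports $S_\mu,S_\nu$, and let $\Gamma$ be the support of an optimal plan. Linear programming duality gives $\phi:S_\mu\to\mathbb R$ and $\psi:S_\nu\to\mathbb R$ such that
$$\psi(y)-\phi(x)\le d(x,y)^p\ \text{ on }S_\mu\times S_\nu,\qquad\text{with equality on }\Gamma. \tag{1}$$
In particular $W_p^p(\mu,\nu)=\int\psi\,d\nu-\int\phi\,d\mu$.

**The snowflaked line.** Assouad (1983, §4) constructed curves $\gamma_p:\mathbb R\to\mathbb R^{k_p}$ of von Koch type satisfying
$$|s-t|^{1/p}\le|\gamma_p(s)-\gamma_p(t)|\le L_p|s-t|^{1/p}\qquad(s,t\in\mathbb R), \tag{2}$$
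where $L_p$ depends only on $p$. See also Romney & Vellis (2017).

## 3. Feature Adversarial Optimal Transport

### 3.1 Definition

The following is the quantity of Fulop & Danos (2021), with the maximization taken over all 1-Lipschitz maps.

**Definition 1.** For a finite-dimensional normed space $E$ and $\mu,\nu\in\mathcal P_p(X)$, let
$$\mathcal A_p^E(\mu,\nu)=\sup\{W_p(f_\#\mu,f_\#\nu)\ :\ f:X\to E\text{ is 1-Lipschitz}\}.$$
We write $\mathcal A_{p,k}$ when $E$ is Euclidean $\mathbb R^k$.

Every coupling of the pushforwards lifts to a coupling of $\mu$ and $\nu$. Hence $W_p^p(f_\#\mu,f_\#\nu)=\mathcal T_{c_f}(\mu,\nu)$, where $c_f(x,y)=\|f(x)-f(y)\|^p$, and Definition 1 is a maximization over ground costs.

Moreover, $\mathcal A_p^E$ is a pseudometric bounded by $W_p$. By density, it is therefore enough to prove an inequality $W_p\le K\mathcal A_p^E$ for finitely supported measures.

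**Theorem 1.** *There is a constant $C_p$ such that, for every $X$ and all $\mu,\nu\in\mathcal P_p(X)$,*
$$\mathcal A_{p,k_p}(\mu,\nu)\le W_p(\mu,\nu)\le C_p\,\mathcal A_{p,k_p}(\mu,\nu).$$

If (1) held on all of $X\times X$ with $\phi=\psi$, we could use the feature map $\gamma_p\circ\phi$. In general the two potentials differ. We replace them by a single function, and smooth $\gamma_p$ at the local scale of the transport.

### 3.2 One Potential and One Scale

Let $\mu,\nu$ be finitely supported, let $W=W_p(\mu,\nu)$, and take $\Gamma,\phi,\psi$ as in (1). For $z\in X$, define
$$u(z)=\min_{x\in S_\mu}\big[\phi(x)+(2d(x,z))^p\big],\qquad r(z)=\min_{(x,y)\in\Gamma}\max\{d(z,x),d(z,y)\}. \tag{3}$$
The function $u$ is a Hopf–Lax interpolation of the potentials (Villani, 2009, Chapter 7). The function $r$ controls its oscillation.

**Lemma 1.**

(i) *The function $r$ is 1-Lipschitz, and $\int r^pd\mu$ and $\int r^pd\nu$ are at most $W^p$. Also $u\le\phi$ on $S_\mu$ and $u\ge\psi$ on $S_\nu$.*

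(ii) *If $(x_0,y_0)\in\Gamma$ and both points are within $\rho$ of $z$, then $\phi(x_0)$ and $\psi(y_0)$ are within $(2\rho)^p$ of $u(z)$.*

(iii) *For $x\in S_\mu$, $y\in S_\nu$ and $z\in X$,*
$$u(z)-\phi(x)\le(d(x,z)+3r(z))^p,\qquad \psi(y)-u(z)\le(d(y,z)+3r(z))^p.$$

(iv) *If $t=d(z,z')$ and $\bar r=\max\{r(z),r(z')\}$, then*
$$|u(z)-u(z')|\le(t+6\bar r)^p\qquad\text{and}\qquad|u(z)-u(z')|\lesssim t\,(t+\bar r)^{p-1}.$$

*Proof.* (i) The function $r$ is a minimum of 1-Lipschitz functions. For $(x,y)\in\Gamma$, both $r(x)$ and $r(y)$ are at most $d(x,y)$, which gives the integral bounds. The bounds on $u$ follow from (3) and (1).

(ii) Clearly $u(z)\le\phi(x_0)+(2\rho)^p$. For $x\in S_\mu$ at distance $a$ from $z$, (1) gives
$$\phi(x)+(2a)^p\ge\psi(y_0)-(a+\rho)^p+(2a)^p\ge\psi(y_0)-(2\rho)^p,$$
because $a+\rho\le2\max\{a,\rho\}$. So $u(z)\ge\psi(y_0)-(2\rho)^p$. Since $\phi(x_0)\le\psi(y_0)$, the claim follows.

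(iii) Let $(x_0,y_0)$ attain $r(z)$. By (ii) and (1),
$$u(z)-\phi(x)\le\psi(y_0)-\phi(x)+(2r(z))^p\le(d(x,z)+r(z))^p+(2r(z))^p.$$
Now use $a^p+b^p\le(a+b)^p$. The second inequality is obtained in the same way, comparing $u(z)$ with $\phi(x_0)$.

(iv) Let $(x_0,y_0)$ attain $r(z')$. By (ii) and (iii),
$$u(z')-u(z)\le(2\bar r)^p+\psi(y_0)-u(z)\le(2\bar r)^p+(t+4\bar r)^p\le(t+6\bar r)^p.$$
Next let $x$ attain $u(z)$ and put $a=d(x,z)$. By (iii), $(2a)^p\le(a+3r(z))^p$, so $a\le3r(z)$. Therefore
$$u(z')-u(z)\le2^p\big[(a+t)^p-a^p\big]\le p2^p\,t\,(t+3\bar r)^{p-1}.$$
Exchanging $z$ and $z'$ completes the proof. ∎

### 3.3 Construction of the Features

For a continuous curve $\gamma:\mathbb R\to\mathbb R^k$ and $h\ge0$, write
$$F_\gamma(t,h)=\int_0^1\gamma(t+h\xi)\,d\xi .$$

**Lemma 2.** *Suppose $|\gamma(s)-\gamma(t)|\le L|s-t|^{1/p}$ for all $s,t$, and let $0<\delta\le1$. Then*
$$f(z)=F_\gamma\big(u(z),\,\delta r(z)^p\big)$$
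*is $CL\delta^{1/p-1}$-Lipschitz on $X$, and $|f-\gamma\circ u|\le L\delta^{1/p}r$.*

*Proof.* The second assertion is immediate. For the first, fix $z,z'$ and let $t,\bar r$ be as in Lemma 1(iv).

If $t\ge\bar r/2$, then $|f(z)-f(z')|\le L(t+6\bar r)+2L\bar r\le17Lt$.

If $t<\bar r/2$, then $r(z)$ and $r(z')$ lie in $[\bar r/2,\bar r]$. Each of the two arguments of $F_\gamma$ changes by at most $Ct\bar r^{p-1}$ between $z$ and $z'$. For $h>0$,
$$\partial_sF_\gamma(s,h)=\frac{\gamma(s+h)-\gamma(s)}h,\qquad\partial_hF_\gamma(s,h)=\frac{\gamma(s+h)-F_\gamma(s,h)}h,$$
and both derivatives have norm at most $Lh^{1/p-1}$. Along the segment between the two pairs of arguments we have $h\ge\delta(\bar r/2)^p$. Hence $|f(z)-f(z')|\lesssim L\delta^{1/p-1}t$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\gamma=\gamma_p$ and $\delta=(4L_p)^{-p}$. Then $f$ is $C$-Lipschitz and $|f-\gamma_p\circ u|\le r/4$. For **every** coupling $\pi$ of $\mu$ and $\nu$, (2) and Lemma 1(i) give
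$$\int|\gamma_p(u(y))-\gamma_p(u(x))|^p\,d\pi\ \ge\int(u(y)-u(x))\,d\pi\ \ge\int\psi\,d\nu-\int\phi\,d\mu=W^p.$$
By Minkowski's inequality,
$$\Big(\int|f(y)-f(x)|^pd\pi\Big)^{1/p}\ge W-\tfrac14\|r\|_{L^p(\mu)}-\tfrac14\|r\|_{L^p(\nu)}\ge\frac W2 .$$
The 1-Lipschitz map $f/C$ proves the theorem. ∎

**Remark 1.** Geometrically, Lemma 1 says that $z\mapsto(r(z),u(z))$ is Lipschitz into the Grushin half-plane with metric $dr^2+r^{2-2p}du^2$. This surface thus plays for $W_p$ the part that the real line plays for $W_1$. Its Euclidean embeddings were studied by Seo (2011), Wu (2015) and Romney & Vellis (2017). The last of these reach the same dimension $k_p$. Our proof needs only the curve (2).

## 4. The Price of Fewer Features

For $n\ge2$, let $\kappa_{p,k}(n)$ be the supremum of $W_p(\mu,\nu)/\mathcal A_{p,k}(\mu,\nu)$ over all $X$ and all $\mu\ne\nu$ that are each an average of $n$ Dirac masses.

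**Theorem 2.** *For all $k\ge1$ and $n\ge2$,*
$$\kappa_{p,k}(n)\asymp\begin{cases}n^{(p-k)/p^2}&\text{if }k<p,\\ \log n&\text{if }k=p,\\ 1&\text{if }k>p.\end{cases}$$
*The lower bounds already hold for measures on $\mathbb R^{k_p}$.*

In particular, the observable Wasserstein distance $\mathcal A_{p,1}$ is not equivalent to $W_p$ for any $p\in(1,\infty)$. Two features do not suffice for $W_2$, even on $\mathbb R^3$. A single example gives all the lower bounds.

**Example 1 (Shifting a snowflake).** Take points $x_0,\dots,x_n$ with
$$a|i-j|^{1/p}\le d(x_i,x_j)\le|i-j|^{1/p}.$$
One can take $a=1$ in an abstract metric space and, by (2), $a=1/L_p$ in $\mathbb R^{k_p}$. Let $\mu$ be uniform on $x_0,\dots,x_{n-1}$ and $\nu$ uniform on $x_1,\dots,x_n$. Every coupling raises the mean index by one, so $a\le W_p(\mu,\nu)\le1$.

Let $f:X\to E$ be 1-Lipschitz and $y_i=f(x_i)$. Let $v_i$ be the minimum of $\sum_j\|y_{i_{j+1}}-y_{i_j}\|^p$ over all finite sequences of indices from $0$ to $i$, and put $\lambda=v_n$. Then
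$$|v_i-v_j|\le\|y_i-y_j\|^p,\qquad W_p^p(f_\#\mu,f_\#\nu)\le\lambda/n. \tag{4}$$
For the second inequality, take a minimizing sequence from $0$ to $n$ without repetitions. Move each atom on it to the next point of the sequence, and leave the other atoms in place.

Since $|v_{i+1}-v_i|\le1$, we have $\lambda\le n$, and every point of $[0,\lambda]$ is within $1$ of some $v_i$. All the $y_i$ lie within $n^{1/p}$ of $y_0$.

*Proof of Theorem 2.* The case $k>p$ follows from Theorem 1. Let $k<p$, and take $E=\mathbb R^k$ in Example 1. The points $y_i$ are covered by $Cn^{k/p}$ unit cubes. By (4), the values $v_i$ arising in one cube lie in an interval of length $C$. Thus $\lambda\lesssim n^{k/p}$, and $\mathcal A_{p,k}(\mu,\nu)\lesssim n^{-(p-k)/p^2}$.

The lower bound for $k=p$ is proved in Appendix A.1. The upper bounds for $k\le p$ are proved in Appendix A.2. ∎

**Remark 2.** The threshold $k>p$ is that of Sard's theorem. By (4), a good feature map produces a function that is flat of order $p$ along a chain of points in $\mathbb R^k$ and yet varies along it. This is the phenomenon discovered by Whitney (1935). Appendix A.1 can be viewed as a quantitative relative of the endpoint Sard theorem of Bates (1993).

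## 5. Nearly Exact Adversarial Costs

If features are compared in the maximum norm, the constant in Theorem 1 can be brought arbitrarily close to one.

**Theorem 3.** *For $0<\varepsilon<1/2$ there is $k\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ such that, for every $X$ and all $\mu,\nu\in\mathcal P_p(X)$,*
$$\mathcal A_p^{\ell_\infty^k}(\mu,\nu)\ge(1-\varepsilon)W_p(\mu,\nu).$$
*Any $k$ with this property satisfies $k\gtrsim\varepsilon^{-1/2}$.*

The proof is in Appendix A.3. The choice of norm matters even for Euclidean data. The next result shows that recovering 96% of $W_2$ can require a number of Euclidean features proportional to the ambient dimension.

**Proposition 1.** *For every $N\ge2$ there are compactly supported $\mu\ne\nu$ on $\mathbb R^{2N}$ such that, for all $k$,*
$$\mathcal A_{2,k}(\mu,\nu)\le\left(\sqrt{\frac{11}{12}}+2\sqrt{\frac k{N-1}}\right)W_2(\mu,\nu).$$

*Proof.* Let $\xi$ be uniform on $S^{N-1}$. For $i=0,1,2,3$, put $w_i=(i-\frac32,\frac{\sqrt7}2)\in\mathbb R^2$ and let $\rho_i$ be the law of $w_i\otimes\xi$. Take $\mu=\frac12(\rho_0+\rho_1)$ and $\nu=\frac12(\rho_2+\rho_3)$.

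The distance between the supports of $\rho_i$ and $\rho_j$ is $\min_\pm|w_i\pm w_j|=\min\{|i-j|,\sqrt7\}$. A coupling gives some mass $t$ to each of the index pairs $(0,3),(1,2)$, and mass $\frac12-t$ to each of $(0,2),(1,3)$. Its cost is at least $8t+8(\frac12-t)=4$. Hence $W_2(\mu,\nu)\ge2$.

Let $f:\mathbb R^{2N}\to\mathbb R^k$ be 1-Lipschitz. Put $m_i=\int f\,d\rho_i$ and $a_i=m_i-m_{i-1}$. Then $|a_i|\le1$. Since $\xi$ and $-\xi$ have the same law, also $|a_1+a_2+a_3|\le|w_0+w_3|=\sqrt7$.

Let $Q=|a_1-a_2|^2+|a_2-a_3|^2$. As $|a_1-a_3|^2\le2Q$, we get $7\ge|a_1+a_2+a_3|^2\ge3\sum_i|a_i|^2-3Q$. Therefore
$$|m_2-m_0|^2+|m_3-m_1|^2=2|a_1|^2+4|a_2|^2+2|a_3|^2-Q\le|a_1|^2+3|a_2|^2+|a_3|^2+\tfrac73\le\tfrac{22}3 .$$
Each coordinate of $\xi\mapsto f(w_i\otimes\xi)$ is 2-Lipschitz. The Poincaré inequality on $S^{N-1}$ thus gives $\int|f-m_i|^2d\rho_i\le4k/(N-1)$. By the triangle inequality,
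$$W_2(f_\#\mu,f_\#\nu)\le\sqrt{11/3}+4\sqrt{k/(N-1)}.\qquad∎$$

## 6. Characterization of the Adversarial Metric and Consequences

We return to the setting of Paty & Cuturi (2020), where $X$ is compact and the adversary's cost $c$ is charged a penalty $\Phi(c)$. Suppose $\Phi$ is nondecreasing, as it is for entropic regularization. The following is a counterpart, for metrics, of their reduction to separable costs.

**Corollary 1.** *For a budget $b$, consider*
$$\sup\{\mathcal T_c(\mu,\nu)\ :\ c^{1/p}\text{ is a continuous pseudometric on }X,\ \Phi(c)\le b\}.$$
*Restricting to costs $c_f$ with $f:X\to\mathbb R^{k_p}$ continuous loses at most a factor $C_p^p$. Restricting to continuous $f:X\to\ell_\infty^k$, with $k$ as in Theorem 3, loses at most a factor $(1-\varepsilon)^{-p}$.*

*Proof.* Given an admissible $c$, apply Theorem 1 or 3 to the compact metric quotient of $(X,c^{1/p})$. Each 1-Lipschitz map $f$ on it is continuous on $X$ and satisfies $c_f\le c$. Hence $\Phi(c_f)\le b$. ∎

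A single adversarial metric can also serve many comparisons, for instance all consecutive pairs in a time series.

**Corollary 2.** *For any $M$ pairs $(\mu_i,\nu_i)$ in $\mathcal P_p(X)$ and $0<\varepsilon<1/2$, there is one 1-Lipschitz map $f:X\to\ell_\infty^k$, with $k\lesssim M\varepsilon^{-1}\log(1/\varepsilon)$, such that $W_p(f_\#\mu_i,f_\#\nu_i)\ge(1-\varepsilon)W_p(\mu_i,\nu_i)$ for all $i$.*

*Proof.* Apply Theorem 3 with $\varepsilon/2$ to each pair, and concatenate the maps. ∎

Finally, say that $\mu\in\mathcal P_2(X)$ satisfies Talagrand's inequality with constant $K$ if $W_2^2(\nu,\mu)\le K\,\mathrm{KL}(\nu\|\mu)$ for all $\nu\in\mathcal P_2(X)$.

**Corollary 3.** *If every 1-Lipschitz image of $\mu$ in $\mathbb R^3$ satisfies Talagrand's inequality with constant $K$, then $\mu$ satisfies it with constant $C_2^2K$.*

*Proof.* Combine Theorem 1 with $\mathrm{KL}(f_\#\nu\|f_\#\mu)\le\mathrm{KL}(\nu\|\mu)$. ∎

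## 7. Conclusion

Up to a constant, an adversarial ground metric for $W_p$ can always be taken Euclidean of dimension $\lfloor p\rfloor+1$, and this dimension is optimal. The features depend on the pair of measures and are built from its Kantorovich potentials. Our results therefore describe what a Lipschitz adversary can express, and do not by themselves give a faster OT solver. We have not optimized $C_p$. The optimal number of features in Theorem 3 remains open between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(1/\varepsilon)$.

## A. Proofs

### A.1 Proof for Theorem 2: the Lower Bound for $k=p$

Here $k\ge2$. We use the notation of Example 1 with $E=\mathbb R^k$. By (4), it suffices to show that $\lambda\lesssim n/(\log n)^k$. We may assume $\lambda\ge2^k$.

Let $Y=\{y_0,\dots,y_n\}$. Apply Lemma 1 in $\mathbb R^k$, with both measures uniform on $Y$, the identity plan, and $\phi(y_i)=\psi(y_i)=v_i$. These potentials are well defined and satisfy (1), by (4). We obtain $r=\operatorname{dist}(\cdot,Y)$ and a locally Lipschitz function $u$ with
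$$|u(z)-v_i|\le(2|z-y_i|)^k,\qquad|\nabla u|\lesssim r^{k-1}\ \text{ a.e.}$$

For integers $m\ge1$ with $2^{mk}\le\lambda$, put
$$\Omega(I,m)=\{z:u(z)\in I,\ r(z)\le2^m\},\qquad a_m=2^{-m}\inf_I\operatorname{vol}(\Omega(I,m))^{1/k},$$
where $I$ ranges over the closed subintervals of $[0,\lambda]$ of length $2^{mk}$. We shall prove $a_m\gtrsim m$.

First, $a_1\gtrsim1$. Indeed, the centre of $I$ is within $1$ of some $v_i$, and $I$ has length at least $4$. So $\Omega(I,1)$ contains the ball of radius $1/2$ about $y_i$.

Now fix $m\ge2$, an interval $I$ as above, and $1\le l<m$. Cut $I$ into intervals of length $2^{lk}$, and discard the first and the last. At least $\frac122^{(m-l)k}$ remain. For each remaining interval $I'$, let
$$g_{I'}=\big(1-2^{-lk}\operatorname{dist}(u,I')\big)_+\cdot\min\{1,(2-2^{-l}r)_+\}.$$
This function is Lipschitz, has compact support, and equals $1$ on $\Omega(I',l)$. Almost everywhere,
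$$|\nabla g_{I'}|\lesssim2^{-l}(r/2^l)^{k-1}\mathbf 1_{\{g_{I'}>0\}}.$$
The sets $\{g_{I'}>0\}$ lie in $\Omega(I,m)\cap\{r<2^{l+1}\}$, and each point belongs to at most three of them.

The Sobolev inequality $\|g\|_{k/(k-1)}\lesssim\|\nabla g\|_1$ gives $(2^la_l)^{k-1}\lesssim\|\nabla g_{I'}\|_1$. Summing over $I'$ and multiplying by $2^l$, we get
$$2^{mk}a_l^{k-1}\lesssim\int_{\Omega(I,m)}(r/2^l)^{k-1}\mathbf 1_{\{r<2^{l+1}\}}\,dz.$$
Since $k\ge2$, the sum over $l$ of the integrands is a geometric series bounded by a constant. Summing over $l$ and taking the infimum over $I$ yields
$$a_m^k\gtrsim\sum_{l=1}^{m-1}a_l^{k-1}.$$
If $a_l\ge\alpha l$ for all $l<m$, this gives $a_m^k\gtrsim\alpha^{k-1}m^k$. So for a small enough $\alpha>0$, depending only on $k$, induction shows that $a_m\ge\alpha m$ for all admissible $m$.

Take the largest $m$ with $2^{mk}\le\lambda$. As $\lambda\le n$, the set $\Omega(I,m)$ lies in the ball of radius $2n^{1/k}$ about $y_0$. Therefore
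$$\lambda(\log\lambda)^k\lesssim(2^ma_m)^k\lesssim n.$$
Considering separately $\lambda\le\sqrt n$ and $\lambda>\sqrt n$, we conclude that $\lambda\lesssim n/(\log n)^k$. ∎

### A.2 Proof for Theorem 2: the Upper Bounds

Let $k\le p$. We replace $\gamma_p$ by a Hilbert curve with gaps inserted, and shift its parameter at random. Let $J$ be a large integer, to be fixed in Step 4, and set
$$N=2^{Jk},\qquad L=\begin{cases}2^{J(1-k/p)}&\text{if }k<p,\\J&\text{if }k=p.\end{cases}$$
There is $J_0$, depending only on $p$, such that $N\ge8$ and $J/L^p\le1/8$ whenever $J\ge J_0$. We assume this. No constant below depends on $J$.

**Step 1: the vertices.** A *block of level $m$* is a set of indices $\{a2^{mk},\dots,(a+1)2^{mk}-1\}$. The discrete Hilbert curve (Butz, 1971) is a bijection
$$P:\{0,\dots,N-1\}\to\{0,\dots,2^J-1\}^k$$
that sends consecutive indices to lattice neighbours, and each block of level $m\le J$ onto a dyadic cube of side $2^m$. The cubes of two consecutive blocks of the same level therefore form a box. Any $\ell$ consecutive indices lie in at most two consecutive blocks of a level $m$ with $2^{mk}\le2^k\ell$.

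Define $\chi(0)=0$ and $\chi(a)-\chi(a-1)=2^{mk/p}$, where $2^m$ is the largest power of two dividing $a$. Apply $\chi$ to each coordinate of $P(i)$ to get a point $q_i\in\mathbb R^k$, and put $w_i=|q_{i+1}-q_i|\ge1$. These points have three properties.

(a) *$|q_i-q_j|^p\ge2^{-k}|i-j|$.* If $2^{mk}\le|i-j|<2^{(m+1)k}$, then $P(i)$ and $P(j)$ lie in different dyadic cubes of side $2^m$. In some coordinate, $q_i$ and $q_j$ are then separated by an increment of $\chi$ of size at least $2^{mk/p}$.

(b) *Each $w_i^p$ equals $2^{mk}$ for some $0\le m<J$, and this value occurs at most $N2^{-mk}$ times.* Indeed, such a step leaves a block of level $m$.

(c) *The points $q_i$ of one block of level $m$ have diameter at most $CL2^{mk/p}$.* Their range in each coordinate is $\sum_{l<m}2^{m-1-l}2^{lk/p}$. This is at most $C2^m$ if $k<p$, and at most $m2^m$ if $k=p$.

**Step 2: the curve.** Starting at time $0$, let $\gamma$ rest at $q_i$ for one unit of time and then move to $q_{i+1}$ at constant speed in time $(w_i/L)^p$, for $i=0,1,\dots$ in turn. Extend $\gamma$ by constants to $\mathbb R$. By (b), the total time in motion is at most $JN/L^p\le N/8$.

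We claim that $|\gamma(s)-\gamma(t)|\lesssim L|s-t|^{1/p}$. Within one move, a duration $\tau$ covers a distance at most $L\tau^{1/p}$. If $|s-t|<1$, at most one move is involved, and the claim follows. Otherwise, the vertices visited between $s$ and $t$ lie in at most two consecutive blocks with $2^{mk}\lesssim|s-t|$. The displacement is then bounded by two block diameters plus three full or partial moves, and (c) gives the claim.

Let $G:\mathbb R\to\{0,\dots,N-1\}$ be the step function that jumps from $i$ to $i+1$ when $\gamma$ passes the midpoint of $[q_i,q_{i+1}]$. Its jumps are at least one time unit apart. Any window of length $N/2$ inside $[0,N]$ contains at least $3N/8$ units of rest, so
$$G(t+N/2)-G(t)\ge3N/8-1\ge N/4\qquad(0\le t\le N/2). \tag{5}$$

Let $Z$ be the set of times at which $\gamma$ is moving and is within $1/4$ of the midpoint of its current move. It is a union of fewer than $N$ intervals. By (b), their total length is $\frac12L^{-p}\sum_iw_i^{p-1}\lesssim NL^{-p}$. Put
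$$e(t,h)=h+\mathbf 1\{[t,t+h]\cap Z\ne\emptyset\}.$$
If $\theta$ is uniform on $[0,N/2]$, then for all $t\in\mathbb R$ and $h\ge0$,
$$\mathbb E\,e(t+\theta,h)\lesssim h+L^{-p}. \tag{6}$$

**Step 3: separation survives averaging.** We show that
$$|F_\gamma(t',h')-F_\gamma(t,h)|^p\gtrsim G(t')-G(t)-C\big(e(t,h)+e(t',h')\big). \tag{7}$$
Write $F,F'$ for the two averages, $e,e'$ for the two errors, and $\Delta=G(t')-G(t)$. We may assume $\Delta\ge1$.

The point $F$ lies in the convex hull of the $q_i$ with $G(t)-1\le i\le G(t+h)+1$. There are at most $h+4$ such indices. By Step 1, $F$ therefore lies in an axis-parallel box whose corners are among the $q_i$, and which contains only points $q_i$ with $|i-G(t)|\lesssim h+1$. The same holds for $F'$.

Working coordinate by coordinate, one sees that the distance between two such boxes is attained at grid points $q_i,q_j$. Hence (a) gives
$$|F-F'|^p\ge2^{-k}\big(\Delta-C'(h+h'+1)\big)$$
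for a constant $C'$. This proves (7) if $e+e'\ge1$. It also proves (7) if $e+e'<1$ and $\Delta\ge4C'$.

In the remaining case, $1\le\Delta<4C'$ and neither window meets $Z$. The Voronoi cells of the product grid $\{q_i\}$ are boxes. Shrink each by $1/4$ at every face. During $[t,t+h]$, the curve stays in the shrunken cell of $q_{G(t)}$, so $F$ lies there by convexity. Likewise $F'$ lies in the shrunken cell of $q_{G(t')}$. The two cells are different, so $|F-F'|\ge1/2$. This proves (7).

**Step 4: the features.** Let $\mu\ne\nu$ be averages of $n$ Dirac masses. By Birkhoff's theorem, some optimal plan is a matching $(x_i,y_i)_{i\le n}$. Let $\Lambda(t)$ be the Lebesgue measure of
$$(-\infty,t]\cap\bigcup_i[\phi(x_i),\psi(y_i)].$$
The function $\Lambda$ is nondecreasing and 1-Lipschitz, and has slope one on each of these intervals. So $\Lambda\circ\phi$ and $\Lambda\circ\psi$ still satisfy (1). We may therefore assume that $\phi$ and $\psi$ take values in $[0,nW^p]$.

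Let $\delta$ be a small constant and $B$ a large one. Take the least $J\ge J_0$ with $2^{Jp}\ge2Bn$, and rescale the metric so that $W^p=BL^{-p}$. Since $NL^p\ge2^{Jp}$, we have $nW^p\le N/2$.

By Lemma 2, for every $\theta$ the map
$$f_\theta(z)=F_\gamma\big(u(z)+\theta,\ \delta r(z)^p\big)$$
is $CL\delta^{1/p-1}$-Lipschitz. Integrating (7) against any coupling gives
$$W_p^p(f_{\theta\#}\mu,f_{\theta\#}\nu)\gtrsim\int G(u+\theta)\,d(\nu-\mu)-C\int e(u+\theta,\delta r^p)\,d(\mu+\nu). \tag{8}$$

The function $\bar G(t)=\mathbb E\,G(t+\theta)$ is nondecreasing. By (5), its slope on $[0,N/2]$ is at least $1/2$. For $(x,y)\in\Gamma$, Lemma 1(i) then yields
$$\bar G(u(y))-\bar G(u(x))\ge\bar G(\psi(y))-\bar G(\phi(x))\ge\tfrac12d(x,y)^p.$$
Together with (6), this shows that the right side of (8) has mean at least $\big(\frac12-C\delta-C/B\big)W^p$. Fix $\delta$ and $B$, depending only on $p$, so that this is at least $W^p/4$.

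Choosing a value of $\theta$ that achieves at least the mean, we get $W\lesssim L\,\mathcal A_{p,k}(\mu,\nu)$. Finally $2^J\asymp n^{1/p}$. Thus $L\asymp n^{(p-k)/p^2}$ if $k<p$, and $L\asymp\log n$ if $k=p$. ∎

### A.3 Proof for Theorem 3

The basic features are distances to level sets of $\phi$. This is related to the observation of Cavalletti (2014) that, for the quadratic cost, the transport issued from one level set is also optimal for the cost $d$. We add features from widely separated scales, as in Assouad (1983) and Har-Peled & Mendel (2006). The difficulty here is that the sum must be Lipschitz for $d$ itself, rather than for a snowflake of $d$. We achieve this by making coarse features almost flat wherever fine features vary.

It suffices to obtain the factor $1-C\varepsilon$ when $\varepsilon$ is small, $1/\varepsilon$ is an integer, and $\mu,\nu$ are finitely supported. We use the notation of §3.2.

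Let $\ell_0(x)$ be the least length $d(x,y)$ of a pair of $\Gamma$ starting at $x\in S_\mu$. Let $\ell_1(y)$ be the least length of a pair ending at $y\in S_\nu$. Then $\int\ell_0^pd\mu$ and $\int\ell_1^pd\nu$ are at most $W^p$. Put $H=\lceil4\cdot11^p\rceil$.

**Step 1: features at one scale.** Fix $s\in2^{\mathbb Z}$. Let $\sigma=\eta\varepsilon^2s$, where $\eta>0$ is a small constant depending only on $p$, and let $U_s=\{r\le\sigma\}$. We call the following labelled points *active*:

- each $w\in U_s$, with label $u(w)$;
- each $x\in S_\mu$ with $\ell_0(x)\le s$, with label $\phi(x)$;
- each $y\in S_\nu$ with $\ell_1(y)\le s$, with label $\psi(y)$.

A point may be active with several labels. At an active point $r\le s$, and by Lemma 1(ii) each label is within $(2s)^p$ of $u$. By Lemma 1(iv),
$$\text{labels of active points at distance at most }s\text{ differ by at most }(11s)^p\le Hs^p/4. \tag{9}$$

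For $b\in\{0,\dots,2H/\varepsilon-1\}$, define
$$\mathbb L=s^p(b\varepsilon+2H\mathbb Z),\qquad A=\{x\in S_\mu:\ell_0(x)\le s,\ \phi(x)\in\mathbb L+[-s^p,0]\},$$
$$\tau(t)=(1-\varepsilon)\min\Big\{t^{1/p},\frac t{(\varepsilon s)^{p-1}}\Big\},\qquad\beta(t)=\tau\big(\operatorname{dist}(t,\mathbb L+[-Hs^p,0])\big).$$
The function $\tau$ is increasing and subadditive on $[0,\infty)$, and
$$(1-\varepsilon)t^{1/p}-\varepsilon s\le\tau(t)\le t^{1/p}. \tag{10}$$

We check that $\beta\circ u$ is 1-Lipschitz on $U_s$. For $w,w'\in U_s$ at distance $t$, it suffices to show $\tau(|u(w)-u(w')|)\le t$. If $t\ge6\sigma/\varepsilon$, Lemma 1(iv) gives $|u(w)-u(w')|^{1/p}\le(1+\varepsilon)t$. Otherwise it gives
$$|u(w)-u(w')|\le Ct(7\eta\varepsilon s)^{p-1}\le t(\varepsilon s)^{p-1},$$
provided $\eta$ is small. Either bound is enough.

With the convention $\inf\emptyset=+\infty$, define
$$g_{s,b}(z)=\min\Big\{s,\ \inf_{w\in U_s}\big[\beta(u(w))+d(w,z)\big],\ d(z,A)+3\sigma\Big\}. \tag{11}$$
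This function is 1-Lipschitz, takes values in $[0,s]$, and equals $s$ wherever $r>2s$.

We claim that $g_{s,b}=\min\{s,\beta\circ u\}$ on $U_s$. At $w\in U_s$, the second term of (11) equals $\beta(u(w))$, by the Lipschitz property just proved. For the third term, let $x\in A$ satisfy $d(x,w)<s$, and choose $a\in\mathbb L$ with $\phi(x)\in[a-s^p,a]$. By (9) and Lemma 1(iii),
$$a-Hs^p\le u(w)\le a+(d(x,w)+3\sigma)^p.$$
Hence $\beta(u(w))\le d(x,w)+3\sigma$, which proves the claim. Consequently
$$|g_{s,b}(w)-g_{s,b}(w')|\le\frac{|u(w)-u(w')|}{(\varepsilon s)^{p-1}}\qquad(w,w'\in U_s). \tag{12}$$

**Step 2: summing the scales.** Let $K=C\varepsilon^{-\max\{2,\,p/(p-1)\}}$ with $C$ large, and let $q=\lceil2\log_2K\rceil$. Fix $z_0\in X$. For $0\le i<q$ and each $b$, put
$$f_{i,b}(z)=\sum_{j\equiv i\ (\mathrm{mod}\ q)}\big(g_{2^j,b}(z)-g_{2^j,b}(z_0)\big).$$
This gives $k=2Hq/\varepsilon\lesssim\varepsilon^{-1}\log(1/\varepsilon)$ features.

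Let $z\ne z'$, $t=d(z,z')$ and $\rho=t+\max\{r(z),r(z')\}$. We bound the sum of $|g_{s,b}(z)-g_{s,b}(z')|$ over the scales of one residue class.

- At scales $s\ge K\rho$, both points lie in $U_s$. By (12) and Lemma 1(iv), these scales contribute at most $Ct(\varepsilon K)^{1-p}\le\varepsilon t$ in total.
- At scales $s\le\rho/K$, a nonzero term requires $\min\{r(z),r(z')\}\le2s$. Then $\rho\le2t+2\rho/K$, so $\rho\le4t$. These scales contribute at most $8t/K\le\varepsilon t$ in total.
- At most one scale of the class lies strictly between $\rho/K$ and $K\rho$. It contributes at most $t$.

So the series converge absolutely, and $f=(f_{i,b})$ is $(1+2\varepsilon)$-Lipschitz into $\ell_\infty^k$.

**Step 3: the features separate sources from targets.** Let $x\in S_\mu$ and $y\in S_\nu$ have $\Delta=\psi(y)-\phi(x)>0$. Let $s=2^j$ be the least dyadic scale with
$$s\ge\max\{\Delta^{1/p},\ell_0(x),\ell_1(y)\}.$$
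Choose $b$ and $a\in\mathbb L$ with $a-\varepsilon s^p<\phi(x)\le a$, and put $m=(\psi(y)-a)_+^{1/p}\le s$. Since $x\in A$, we have $g_{s,b}(x)\le3\sigma$.

To bound $g_{s,b}(y)$ from below, only points within distance $s$ of $y$ matter in (11). As $|\psi(y)-a|\le s^p$, (9) shows that their labels are within $Hs^p/2$ of $a$.

- If $x'\in A$ is such a point, then $\phi(x')\le a$ by the definition of $A$. So $d(x',y)\ge m$ by (1).
- If $w\in U_s$ is such a point, then $\beta(u(w))=\tau((u(w)-a)_+)$. Lemma 1(iii) gives $m\le(u(w)-a)_+^{1/p}+d(w,y)+3\sigma$. By (10), $\beta(u(w))+d(w,y)\ge m-2\varepsilon s-3\sigma$.

Since $6\sigma\le\varepsilon s$, it follows that
$$g_{s,b}(y)-g_{s,b}(x)\ge m-3\varepsilon s.$$

The finer scales in the class of $j$ change this difference by at most $2^{1-q}s\le\varepsilon s$. At each coarser scale $s'\ge K^2s$, both $x$ and $y$ lie in $U_{s'}$, and $|u(x)-u(y)|\le\Delta+2(2s)^p\lesssim s^p$. By (12), the coarser scales contribute at most $Cs(\varepsilon K^2)^{1-p}\le\varepsilon s$ in total. Therefore $\|f(x)-f(y)\|_\infty\ge m-5\varepsilon s$.

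Now use $m\le s$, $m^p\ge\Delta-\varepsilon s^p$ and $s^p\le2^p(\Delta+\ell_0(x)^p+\ell_1(y)^p)$. We obtain
$$\|f(x)-f(y)\|_\infty^p\ge(1-C\varepsilon)\big(\psi(y)-\phi(x)\big)-C\varepsilon\big(\ell_0(x)^p+\ell_1(y)^p\big).$$
This inequality is trivial when $\Delta\le0$. Integrating it against any coupling gives $W_p^p(f_\#\mu,f_\#\nu)\ge(1-3C\varepsilon)W^p$. Dividing $f$ by $1+2\varepsilon$ proves the first assertion of the theorem.

**Step 4: the lower bound on $k$.** We may assume $\varepsilon<1/(2p)$. Take Example 1 on the finite space with $d(x_i,x_j)=|i-j|^{1/p}$, where $n=2m$ and $m=2k$. Suppose a 1-Lipschitz map $f$ into $\ell_\infty^k$ has $W_p(f_\#\mu,f_\#\nu)\ge1-\varepsilon$. By (4), $\lambda\ge2m(1-p\varepsilon)$.

For $0\le i\le m$, the sequence $0,1,\dots,i,\ i+m,\dots,2m$ shows that $\lambda\le m+\|y_{i+m}-y_i\|_\infty^p$. Hence
$$\|y_{i+m}-y_i\|_\infty\ge(1-2p\varepsilon)m^{1/p}.$$
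There are $2k+1$ such indices and $2k$ signed coordinates of $f$. So for some $i<j$, the same signed coordinate $g$ attains both norms. Regrouping the two increments,
$$\begin{aligned}2(1-2p\varepsilon)m^{1/p}&\le\big[g(x_{j+m})-g(x_i)\big]+\big[g(x_{i+m})-g(x_j)\big]\\&\le(m+j-i)^{1/p}+(m-j+i)^{1/p}\\&\le(m+1)^{1/p}+(m-1)^{1/p}\ \le\ 2m^{1/p}\Big(1-\frac1{Cm^2}\Big),\end{aligned}$$
where the last line uses concavity and Taylor's formula. Thus $k\gtrsim\varepsilon^{-1/2}$. ∎
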